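# AN ACTIVE-SET ALGORITHM FOR B-STATIONARY POINTS UNDER LINEAR COMPLEMENTARITY CONSTRAINTS, WITH POLYNOMIAL COMPLEXITY FOR BOUNDED WIDTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fukushima and Tseng obtained B-stationary points of a mathematical program with linear complementarity constraints under a uniform LICQ and an error bound. We give an algorithm that needs neither. If it starts at a feasible point, and the objective is continuously differentiable and bounded below on the nearly feasible set, then all its cluster points are B-stationary. Its cost is governed by the *width* $w$ of the nearly active constraints. This integer is zero under the LICQ and stays bounded for banded constraints, however degenerate they are. For a Lipschitz gradient, the algorithm finds an $\epsilon$-feasible point satisfying a proximal form of B-stationarity with tolerance $\nu$ in $O(1/\nu)$ gradient evaluations. For fixed $w$, it uses $O(\nu^{-1}\epsilon^{-w})$ arithmetic operations, up to logarithmic factors and a polynomial in the problem dimensions. For this stationarity condition, the exponent $w$ cannot be lowered under the strong exponential time hypothesis, and requiring exact feasibility makes the task NP-hard already for $w=1$.

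**Key words.** MPEC, B-stationary point, active set, degeneracy, path-width, complexity

**AMS subject classifications.** 65K05, 90C30, 90C33, 90C60

## 1. Introduction.

Fukushima and Tseng [8] introduced an $\epsilon$-active set algorithm for the mathematical program with equilibrium constraints (MPEC)

$$
\begin{aligned}
&\text{minimize} && f(z)\\
&\text{subject to} && 0\le G_i(z)\perp H_i(z)\ge 0, && i=1,\dots,m,\\
& && g_j(z)\le 0, && j=1,\dots,p,\\
& && h_l(z)=0, && l=1,\dots,q.
\end{aligned}\tag{1}
$$

Here $f:\mathbb R^n\to\mathbb R$ is continuously differentiable, $m\ge1$, and the $N:=2m+p+q$ constraint functions are affine. We scale them so that their gradients have Euclidean norm at most 1. The feasible set $\mathcal F$ is a finite union of polyhedra. Hence $d$ is tangent to $\mathcal F$ at $z\in\mathcal F$ exactly when $z+td\in\mathcal F$ for all small $t>0$. The point $z$ is *B-stationary* if $\nabla f(z)^Td\ge0$ for all such $d$.

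The corrected convergence theorem [9, Thm. 2.1(a)] assumes a uniform linear independence constraint qualification (LICQ). It also assumes a Hölder error bound at every M-stationary point that is not B-stationary. It gives B-stationarity of the cluster points of the iterates, or of a designated subsequence, with no bound on the work.

Other methods that reach B-stationary points fall into two groups. Those in the first group have cheap iterations but need independent or separable constraints. Chen and Goldfarb [5] assume the LICQ and no error bound. Birgin and Martínez [4] allow nonlinear constraints and assume the LICQ only at the limit point. They also show that, for their method, it cannot be weakened to the Mangasarian–Fromovitz condition (MPEC-MFCQ). The methods of [3, 12] treat bound-constrained problems.

Methods in the second group allow dependent constraints but face a combinatorial search. Zhang, Liu, and Wang [16] search among approximately active faces. Projected gradient descent [15] projects onto $\mathcal F$. The methods of Leyffer and Munson [13] and of Nurkanović and Leyffer [14] solve linear programs with complementarity constraints. Both of these subproblems are NP-hard. For linear and quadratic $f$, Hu, Liu, Zeng, and Zhang [11] sample branches of $\mathcal F$, and a given branch may have probability $2^{-m}$.

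We show that a large class of degenerate problems can be handled with polynomial work. To state a complexity bound, we need a notion of approximate solution. Let

$$
\mathcal F_\epsilon:=\{z:\ |\min\{G_i(z),H_i(z)\}|\le\epsilon,\ \ g_j(z)\le\epsilon,\ \ |h_l(z)|\le\epsilon\quad\forall i,j,l\}.
$$

We seek a point $z$ with

$$
z\in\mathcal F_\epsilon,\qquad \nabla f(z)^T(y-z)\ge-\nu-M\max\{\nu,\|y-z\|\}^2\quad\forall y\in\mathcal F,\ \|y-z\|\le\rho, \tag{2}
$$

where $M\ge0$ and $\rho>0$ do not depend on the tolerances $\epsilon$ and $\nu$. This is an inexact form of proximal stationarity (see [15]), in which $\nu$ plays the role of a squared gradient tolerance. If points satisfying (2) converge to $\bar z$ as $\epsilon,\nu\to0$, then $\bar z\in\mathcal F$ and $\nabla f(\bar z)^T(y-\bar z)\ge-M\|y-\bar z\|^2$ for all $y\in\mathcal F$ near $\bar z$. Thus $\bar z$ is B-stationary, with no constraint qualification. Approximate sign conditions on multipliers lack this property, which is the source of the gap discussed in [9].

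The LICQ implies that, however the active gradients are split into two groups, the two spans meet only at the origin. We allow them to meet in a subspace of dimension $w$, and we consider only the splits arising from one ordering of the constraints. Our results are as follows.

- If a feasible point is known and $f$ is bounded below on the nearly feasible set, then every cluster point of our algorithm is B-stationary, whatever the value of $w$. If moreover $\nabla f$ is Lipschitz and $w$ is fixed, then (2) is reached with work polynomial in the dimensions and of order $\nu^{-1}\epsilon^{-w}$, up to logarithms (Theorem 3.1). The setting of [9] is the case $w=0$.
- If in addition the variables are bounded and the constraints are banded, or have bounded treewidth, then the bounds involve no condition number of the constraints (Corollary 3.2). Both the number of biactive pairs and the number of linear dependencies may be proportional to $N$. We know of no earlier polynomial bound covering all such constraints with a general smooth objective.
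- Under standard complexity hypotheses, the exponent $w$ is optimal for (2), and the feasibility tolerance cannot be removed (Theorem 4.1).

We do not revisit the finite termination result [9, Thm. 2.1(b)].

Several ingredients come from earlier work. Trust-region linearizations that retain the complementarity constraints are used in [12, 13, 14]. Our width is defined by the connectivity function of a matroid. Cunningham and Geelen [6] used that function for dynamic programming in integer optimization, and Fomin, Panolan, Ramanujan, and Saurabh [7] proved nearly matching lower bounds in that setting. Bienstock and Muñoz [2] combined binary discretization with a feasibility tolerance for polynomial problems of bounded treewidth. In contrast to [2], we assume no structure in $f$, and our width concerns only nearly active constraints, whose gradients may be dense.

Operations are counted in exact real arithmetic, including square roots and rounding.

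## 2. Width and a direction-finding subproblem.

List the functions $G_i,H_i,-g_j,h_l$ as $a_1,\dots,a_N$, in any fixed order in which the two members of each pair are adjacent. Fix $\delta\in(0,\infty]$ and $0<\epsilon_0\le\min\{1,\delta\}$. The *working set* at $x\in\mathcal F_{\epsilon_0}$ is

$$I:=\{j:\ a_j(x)\le\delta\}.$$

It contains every equality constraint and at least one member of every pair. For $\delta=\infty$ it contains all constraints.

We partition $I$, in order, into *blocks* $B_1,\dots,B_s$, and we attach to each block a set $C_b\subseteq\mathbb R^{B_b}$ of admissible values:

- A pair with both members in $I$ is a block, with $C_b=(\mathbb R_+\times\{0\})\cup(\{0\}\times\mathbb R_+)$.
- An equality constraint, or a member of a pair whose partner is not in $I$, is a block, with $C_b=\{0\}$.
- Any other element of $I$ is a block, with $C_b=\mathbb R_+$.

Let $A$ be the matrix with rows $\nabla a_j^T$, $j\in I$. For $X\subseteq I$, let $A_X$ consist of the rows indexed by $X$, and put

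$$
\lambda(X):=\operatorname{rank}A_X+\operatorname{rank}A_{I\setminus X}-\operatorname{rank}A. \tag{3}
$$

This is the dimension of the intersection of the row spaces of $A_X$ and $A_{I\setminus X}$. The *width* $w$ is the largest value of $\lambda(B_1\cup\dots\cup B_b)$ over all $b$ and all working sets.

Let $\sigma\in(0,1]$ be a lower bound for the nonzero singular values of the matrices $A$ of all working sets. It exists because there are finitely many working sets. Put

$$\kappa:=2\sqrt N/\sigma,\qquad \Lambda(\epsilon):=(n+N)\log_2(2/\epsilon).$$

The algorithm does not need to know $w$ or $\sigma$.

If the active gradients are linearly independent at every feasible point, then $w=0$ for all small $\delta$. Indeed, $x$ violates the system $a_j=0$ $(j\in I)$, $a_j\ge0$ $(j\notin I)$ by at most $\delta$. There are finitely many such systems, and each inconsistent one has a positive least violation. For small $\delta$ the system therefore has a solution. That solution is a feasible point at which all of $I$ is active, so $A$ has independent rows.

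The next lemma is the main tool. It produces a nearly feasible step that is at least as good, for a linear objective, as every feasible step in a trust region.

**LEMMA 2.1.** *There is a procedure that, given $x\in\mathcal F_{\epsilon_0}$, $c\in\mathbb R^n$, and $\Delta,\epsilon\in(0,1]$, uses at most $\Lambda(\epsilon)^{O(w+1)}\epsilon^{-w}$ operations and returns either nothing or a vector $d$. It has the following properties.*

(i) *A returned vector satisfies $\|d\|\le\kappa\Delta$.*

(ii) *If $\kappa\Delta\le\delta$, then a returned vector satisfies $x+d\in\mathcal F_\epsilon$.*

(iii) *If $\Delta\le\delta$, $y\in\mathcal F$, and $\|y-x\|\le\Delta$, then a vector is returned and $c^Td\le c^T(y-x)$.*

*Proof.* Let $A^+$ be the pseudoinverse of $A$, let $P:=\mathrm{Id}-AA^+$, and let $\tilde c:=(A^+)^Tc$. Thus $P$ is the orthogonal projector whose kernel is the range of $A$. Regard $\mathbb R^{B_b}$ as a coordinate subspace of $\mathbb R^I$, and define

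$$U_b:=\{u\in\mathbb R^{B_b}:\ (a_j(x))_{j\in B_b}+u\in C_b,\ \|u\|_\infty\le\Delta\},\qquad U:=U_1+\dots+U_s.$$

Each $U_b$ is a union of at most two segments $\{o+tv:0\le t\le1\}$ with $\|v\|\le2$, where $v=0$ is allowed. We orient each segment so that $\tilde c^Tv\ge0$.

Call $u^*\in U$ *exact* if $Pu^*=0$. We will compute a vector $u$ with

$$
u\in U,\qquad\|Pu\|\le\epsilon,\qquad \tilde c^Tu\le\tilde c^Tu^*\quad\text{for every exact }u^*, \tag{4}
$$

and the computation will fail only if no exact vector exists. In case of failure, nothing is returned.

*From (4) to the step.* Let $d^0$ minimize $c^Td$ subject to $Ad=0$ and $\|d\|\le\Delta$. Return $d:=A^+u+d^0$. Then $\|d\|\le\sqrt N\Delta/\sigma+\Delta\le\kappa\Delta$, which is (i).

Since $Ad=u-Pu$, the values of block $b$ at $x+d$ lie within $\epsilon$ of $C_b$. If $\kappa\Delta\le\delta$, then also $a_j(x+d)>0$ for $j\notin I$. These two facts give (ii).

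For $y$ as in (iii), we have $a_j(y)>0$ for $j\notin I$, so the partner of any such $j$ vanishes at $y$. Hence $u^*:=A(y-x)$ is exact. Moreover, $y-x=A^+u^*+d^*$ with $Ad^*=0$ and $\|d^*\|\le\Delta$. Therefore

$$c^Td=\tilde c^Tu+c^Td^0\le\tilde c^Tu^*+c^Td^*=c^T(y-x).$$

It remains to achieve (4), which we do by a shortest path computation.

*The state spaces.* For $X\subseteq I$ and $Y:=I\setminus X$, let $W(X):=P\mathbb R^X\cap P\mathbb R^Y$. The vectors in the range of $A$ that vanish on $Y$ form a space of dimension $\operatorname{rank}A-\operatorname{rank}A_Y$. Hence

$$\dim P\mathbb R^X=|X|-\operatorname{rank}A+\operatorname{rank}A_Y.$$

Add the same formula with $X$ and $Y$ exchanged, and subtract $\operatorname{rank}P=|I|-\operatorname{rank}A$. This gives

$$\dim W(X)=\lambda(X).\tag{5}$$

Write $W_b:=W(B_1\cup\dots\cup B_b)$. Then $\dim W_b\le w$ and $W_0=W_s=\{0\}$. If $u^*=u_1^*+\dots+u_s^*$ is exact, with $u_b^*\in U_b$, then

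$$
\zeta_b^*:=P(u_1^*+\dots+u_b^*)=-P(u_{b+1}^*+\dots+u_s^*)\in W_b,\qquad\|\zeta_b^*\|\le\sqrt N. \tag{6}
$$

*Discretization.* Let $\ell$ be the least positive integer with $2^\ell\ge6N(\ell+1)/\epsilon$. Put

$$\eta:=2^{1-\ell},\qquad T:=\{i2^{-\ell}:\ i=0,\dots,2^\ell-1\}.$$

Then $\ell=O(\log(2N/\epsilon))$ and

$$3\eta N(\ell+1)\le\epsilon,\qquad 1/\eta<6N\ell/\epsilon.\tag{7}$$

Let $V$ be an affine subspace of dimension $k\le w$. Take a cubic lattice in $V$ of spacing $\eta/\sqrt k$, or the single point of $V$ if $k=0$. The lattice points of norm at most $\sqrt{N+1}+1$ form the *net* of $V$. It has three properties:

- Every point of $V$ of norm at most $\sqrt{N+1}$ is within $\eta$ of the net.
- The net has at most $(O(N)/\eta)^w$ points, since $w\le N$.
- Any ball of radius $3\eta$ contains at most $(6\sqrt w+1)^w$ net points, and these can be listed by rounding coordinates.

Let $\Gamma_b$ be the net of $W_b$.

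*The graph.* We build an acyclic graph containing disjoint copies of $\Gamma_0,\dots,\Gamma_s$. Each arc $\zeta\to\zeta'$ carries a label $e\in\mathbb R^I$ and has length $\tilde c^Te$. The arc is *admissible* if

$$\|\zeta+Pe-\zeta'\|\le3\eta.\tag{8}$$

For each $b$ and each segment $\{o+tv\}$ of $U_b$, we connect $\Gamma_{b-1}$ to $\Gamma_b$ in one of two ways.

*Case 1: $Pv\in W_b$.* Insert $\ell$ new copies of $\Gamma_b$, used for this segment only, between $\Gamma_{b-1}$ and $\Gamma_b$. This creates $\ell+1$ layers of arcs, numbered $0,\dots,\ell$. Layer $0$ consists of all admissible arcs with label $o$. Layer $i\ge1$ consists of all admissible arcs with label $0$ or $2^{-i}v$.

*Case 2: $Pv\notin W_b$.* Consider

$$Z:=\{(\zeta,t)\in W_{b-1}\times\mathbb R:\ \zeta+P(o+tv)\in W_b\}.$$

On $Z$, the component $\zeta$ determines $t$. Hence $Z$ is either empty, in which case we add no arcs, or an affine subspace of dimension at most $w$. Take each point $(\hat\zeta,\hat t)$ of its net, each $\zeta\in\Gamma_{b-1}$ with $\|\zeta-\hat\zeta\|\le2\eta$, and each of the at most nine $t\in T$ with $|t-\hat t|\le2\eta$. Insert all admissible arcs with label $o+tv$ from $\zeta$ to $\Gamma_b$.

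In either case a segment contributes at most $(\ell+1)N^{O(w+1)}\eta^{-w}$ nodes and arcs. By (7), we can build the graph and find a shortest path from $\Gamma_0$ to $\Gamma_s$, or find that there is no path, within the stated number of operations. Let $u$ be the sum of the labels on a shortest path.

*Verification of (4).* The labels between $\Gamma_{b-1}$ and $\Gamma_b$ add up to $o+tv$ for one segment of $U_b$ and some $t\in T$. Hence $u\in U$. The path starts and ends at the zero vector and has at most $N(\ell+1)$ arcs. Summing the vectors in (8) and using (7) gives $\|Pu\|\le\epsilon$.

Now let $u^*$ be exact. It suffices to exhibit a path of length at most $\tilde c^Tu^*$. By (6), we can choose $\zeta_b\in\Gamma_b$ within $\eta$ of $\zeta_b^*$ for every $b$. Fix $b$, write $u_b^*=o+t^*v$ with $t^*\in[0,1]$, and let $t$ be the largest element of $T$ not exceeding $t^*$. Then

$$0\le t^*-t\le\eta/2,\qquad\|(t^*-t)Pv\|\le\eta,\qquad\tilde c^T(o+tv)\le\tilde c^Tu_b^*.\tag{9}$$

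In Case 2, the point $(\zeta_{b-1}^*,t^*)$ lies in $Z$ and is within $\eta$ of a net point $(\hat\zeta,\hat t)$. Thus $\|\zeta_{b-1}-\hat\zeta\|\le2\eta$ and $|t-\hat t|\le2\eta$. By (9), the arc $\zeta_{b-1}\to\zeta_b$ with label $o+tv$ is admissible, so it belongs to the graph.

In Case 1, let $t_i$ be $t$ truncated to $i$ binary digits, for $i=0,\dots,\ell-1$. The points

$$\zeta_{b-1}^*+P(o+t_iv)=\zeta_b^*-(t^*-t_i)Pv$$

lie in $W_b$. They have norm at most $\sqrt N$, being images under $P$ of vectors with entries in $[-1,1]$. Round them, within $\eta$, to the $\ell$ inserted copies of $\Gamma_b$. With labels given by the digits of $t$, this yields a path from $\zeta_{b-1}$ to $\zeta_b$. Indeed, the left side of (8) is at most $2\eta$ on all arcs but the last, and at most $3\eta$ on the last by (9).

In both cases the labels add up to $o+tv$. Concatenating over $b$ and using the last inequality in (9) completes the proof. □

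The ordering of the blocks can be replaced by a tree, at the price of doubling the exponent.

**LEMMA 2.2.** *Let $\delta=\infty$ and $w'\ge1$. Suppose that the blocks are the leaves of a given rooted binary tree, and that $\lambda(X)\le w'$ whenever $X$ is the union of the blocks at or below a node. Then properties* (i)–(iii) *can be achieved with $\Lambda(\epsilon)^{O(w')}\epsilon^{-2w'}$ operations.*

*Proof.* Again it suffices to achieve (4). Attach to each node the net of its space $W(X)$, and assign values to the net points from the leaves upward. At a leaf $b$, the value of $\zeta$ is the least $\tilde c^T(o+tv)$ over the segments of $U_b$ and the $t\in T$ with $\|P(o+tv)-\zeta\|\le3\eta$. At any other node, the value of $\zeta$ is the least sum of the values of points $\zeta',\zeta''$ of the two children with $\|\zeta'+\zeta''-\zeta\|\le3\eta$. An empty minimum is $+\infty$. By (5) and (7), the work is as stated.

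The net at the root is $\{0\}$. If its value is finite, backtracking gives $u\in U$ for which $\tilde c^Tu$ equals that value. The tree has fewer than $2N$ nodes, so $\|Pu\|\le6N\eta\le\epsilon$.

Given an exact $u^*$, let $u_X^*$ be its component in $\mathbb R^X$. As in (6), $Pu_X^*\in W(X)$. Round this vector to the net at each node, and round each $t^*$ down as in (9). All the tests above are then met, so the value at the root is at most $\tilde c^Tu^*$. □

## 3. A $\delta$-active set algorithm.

The algorithm makes no attempt to identify the constraints active at the limit, which is the purpose of the error bound in [9]. Instead, it applies Lemma 2.1 at every scale between $\nu_k$ and 1.

THE $\delta$-ACTIVE SET ALGORITHM FOR MPEC (1).

**Step 0.** Choose $z^0\in\mathcal F$, $\delta\in(0,\infty]$, and positive sequences $\epsilon_k\downarrow0$ and $\nu_k\downarrow0$ with $\epsilon_0\le\min\{1,\delta\}$ and $\nu_0\le1$. Set $k:=0$.

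**Step 1.** Set $x:=z^k$.

**Step 2.** For each $\Delta\in\{1,\frac12,\frac14,\dots\}$ with $\Delta\ge\nu_k$, apply the procedure of Lemma 2.1 to $(x,\nabla f(x),\Delta,\epsilon_k)$. If some returned $d$ satisfies

$$x+d\in\mathcal F_{\epsilon_k}\quad\text{and}\quad f(x+d)\le f(x)-\nu_k,\tag{10}$$

then replace $x$ by $x+d$ and repeat Step 2. Otherwise set $\hat z^k:=x$.

**Step 3.** Choose any $z^{k+1}\in\mathcal F_{\epsilon_{k+1}}$ with $f(z^{k+1})\le f(z^0)$. Increase $k$ by one and go to Step 1.

The choice $z^{k+1}=z^0$ is always available in Step 3. A warm start is described after the proof of the theorem.

**THEOREM 3.1.** *Suppose that $D:=f(z^0)-\inf_{\mathcal F_{\epsilon_0}}f$ is finite. Then the following hold for the $\delta$-active set algorithm.*

(a) *Iteration $k$ executes Step 2 at most $1+D/\nu_k$ times. Each execution uses one gradient, at most $1+\log_2(2/\nu_k)$ values of $f$, and at most*

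$$\log_2(2/\nu_k)\,\Lambda(\epsilon_k)^{O(w+1)}\,\epsilon_k^{-w}$$

*further operations.*

(b) *Every cluster point of $\{\hat z^k\}$ is a B-stationary point of MPEC* (1).

(c) *Suppose in addition that, for some $L\ge0$,*

$$f(y)\le f(x)+\nabla f(x)^T(y-x)+\tfrac L2\|y-x\|^2\qquad\forall x,y\in\mathcal F_{\epsilon_0}.\tag{11}$$

*Let*

$$M:=\frac{8LN}{\sigma^2},\qquad\rho:=\min\Big\{1,\frac{\delta\sigma}{4\sqrt N}\Big\}.$$

*Whenever $\nu_k\le\rho$, the point $\hat z^k$ satisfies* (2) *with $\epsilon=\epsilon_k$ and $\nu=\nu_k$.*

*Proof.* (a) Iteration $k$ starts at a value at most $f(z^0)$ and stays in $\mathcal F_{\epsilon_k}\subseteq\mathcal F_{\epsilon_0}$. Each repetition of Step 2 follows a decrease of at least $\nu_k$, so there are at most $D/\nu_k$ repetitions. Each execution tries at most $\log_2(2/\nu_k)$ radii, and Lemma 2.1 bounds the work for each radius.

Parts (b) and (c) follow from one inequality. Note that $\rho=\min\{1,\delta/(2\kappa)\}$ does not involve $L$. Let $y\in\mathcal F$, and suppose that

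$$t_k:=\max\{\nu_k,\|y-\hat z^k\|\}\le\rho.$$

The last execution of Step 2 in iteration $k$ tried a radius $\Delta$ with $t_k\le\Delta<2t_k$. For this radius, $\Delta\le\kappa\Delta\le\delta$. By Lemma 2.1, the procedure returned a vector $d^k$ with

$$\|d^k\|\le2\kappa t_k,\qquad\hat z^k+d^k\in\mathcal F_{\epsilon_k},\qquad\nabla f(\hat z^k)^Td^k\le\nabla f(\hat z^k)^T(y-\hat z^k).$$

Since (10) failed, $f(\hat z^k+d^k)>f(\hat z^k)-\nu_k$. Consequently,

$$
\nabla f(\hat z^k)^T(y-\hat z^k)\ge-\nu_k-\big[f(\hat z^k+d^k)-f(\hat z^k)-\nabla f(\hat z^k)^Td^k\big].\tag{12}
$$

(b) Let $\hat z^k\to\bar z$ along a subsequence. Since $\epsilon_k\to0$, we have $\bar z\in\mathcal F$. Let $e$ be a unit tangent vector to $\mathcal F$ at $\bar z$, and take $t\in(0,\rho)$ so small that $y:=\bar z+te\in\mathcal F$. Along the subsequence $t_k\to t$, so (12) eventually applies. Along a further subsequence, $d^k$ converges to some $d(t)$ with $\|d(t)\|\le2\kappa t$. Passing to the limit in (12) gives

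$$t\,\nabla f(\bar z)^Te\ge-\big[f(\bar z+d(t))-f(\bar z)-\nabla f(\bar z)^Td(t)\big].$$

The right side is $o(t)$ as $t\downarrow0$. Hence $\nabla f(\bar z)^Te\ge0$.

(c) By (11), the bracket in (12) is at most $\frac L2(2\kappa t_k)^2=Mt_k^2$. This is (2). □

Under the LICQ and with $\delta$ small, we have $w=0$. The work in Step 2 is then polynomial in $n$, $N$, $\log(1/\epsilon_k)$, and $\log(1/\nu_k)$.

Exactly feasible points can be recovered for large $k$. Consider the polyhedron in $\mathcal F$ obtained by fixing at zero, in each pair, a member with the smaller value at $\hat z^k$. The point $\hat z^k$ violates its defining system by at most $\epsilon_k$. There are finitely many such systems, so for large $k$ the polyhedron is nonempty and, by Hoffman's bound [10], lies within $O(\epsilon_k)$ of $\hat z^k$. Projecting onto it gives feasible points with the same cluster points as $\{\hat z^k\}$. Such a point may serve as $z^{k+1}$ whenever its value is at most $f(z^0)$.

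Hoffman's constant does not enter Theorem 3.1. For sparse problems with bounded variables, $\sigma$ disappears as well. In the next statement, the *constraint graph* joins two variables if they occur in the same complementarity pair or in the same constraint.

**COROLLARY 3.2.** *Suppose that a feasible point is known and that the constraints include a lower and an upper bound on each variable, written with coefficients $\pm1$. Suppose that $\nabla f$ is $L$-Lipschitz on the box obtained by relaxing these bounds by 1, and let $D$ be the difference between the maximum and the minimum of $f$ on that box. Define $\beta$ as follows.*

(a) *If each pair and each other constraint involves only variables among $k$ consecutive ones, let $\beta:=k$.*

(b) *If a tree decomposition of the constraint graph with bags of at most $k$ variables is given, let $\beta:=2k$.*

*Then, in either case and for any $\epsilon,\nu\in(0,1]$, a point satisfying* (2) *with $M=8LN$ and $\rho=1$ can be computed with at most $1+D/\nu$ gradient evaluations and*

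$$(1+D/\nu)\,\log_2(2/\nu)\,\Lambda(\epsilon)^{O(\beta)}\,\epsilon^{-\beta}$$

*operations and evaluations of $f$.*

*Proof.* Run iteration $0$ with $\delta=\infty$, $\epsilon_0=\epsilon$, and $\nu_0=\nu$. Because of the bounds, $\|Ad\|\ge\|d\|$ for all $d$, so we may take $\sigma=1$. Moreover, $\lambda(X)$ is at most the number of variables that occur both in $X$ and in $I\setminus X$.

In case (a), sort the blocks by their first variable. If the last block of an initial segment has first variable $z_i$, then only $z_i,\dots,z_{i+k-1}$ can occur on both sides of the split. Hence $w\le k$, and Theorem 3.1 applies.

In case (b), root the decomposition. The variables of a block form a clique, so we can hang the block as a leaf below a bag containing them. Duplicate bags until every node has at most two children, discard subtrees without blocks, and contract nodes with one child. At each node, the variables occurring on both sides of the split lie in one bag. Thus Lemma 2.2 applies with $w'=k$. The proof of Theorem 3.1 uses only (i)–(iii) and the operation count, so the claim follows. □

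Case (a) includes discrete-time control of linear complementarity systems with arbitrary stagewise linear constraints on states and controls. There $k$ depends on the dimension of a stage and not on the horizon.

Two examples illustrate the results. The first, taken from [9], is to minimize $z_2^2-z_2$ subject to $0\le z_1\perp z_2\ge0$. The points $(t,0)$ with $t>0$ are B-stationary, their limit $(0,0)$ is not, and the error bound of [9] fails there. Theorem 3.1 applies with $\delta=\infty$, $w=0$, $M=32$, and $\rho=1$. For small $t$ and $\nu$, condition (2) at $z=(t,0)$ with $y=(0,\frac1{64})$ requires $\nu+32t^2\ge\frac1{128}$. Thus (2) rejects these points near the origin.

The second example is a store that cannot be charged and discharged in the same period. Up to scaling, its constraints are

$$s_0=0,\qquad 0\le s_{i-1}-u_i\ \perp\ s_i-u_i\ge0\quad(i=1,\dots,m),\qquad s\in[0,1]^{m+1},\quad u\in[-1,1]^m.$$

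At the origin all $m$ pairs are biactive. The gradients of the pairs and of the equality already form a basis, and the lower bounds on $s$ are active too. Hence both the LICQ and the MPEC-MFCQ fail. For $f=\sum_iu_i$, the origin is a global minimizer but not a KKT point, because decreasing $u$ satisfies the linearized constraints. Nevertheless, with the variables ordered as $s_0,u_1,s_1,\dots$, Corollary 3.2(a) applies with $k=3$ for every $m$ and every $f$ with Lipschitz gradient.

## 4. Sharpness of the bound.

Theorem 3.1 pays a factor $1/\epsilon$ for each unit of width, and it returns a point that is only nearly feasible. We now show that neither feature can be avoided when computing (2), even for linear objectives. Running times in this section refer to the usual discrete model.

SUBSET SUM asks whether some subset of $r$ given integers in $\{1,\dots,S\}$ has sum $S$. It is NP-complete. We also use the following theorem of Abboud, Bringmann, Hermelin, and Shabtay [1]. Under the strong exponential time hypothesis (SETH), for every $\gamma>0$ there is $\gamma'>0$ such that SUBSET SUM cannot be solved in time $O(S^{1-\gamma}2^{\gamma'r})$.

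**THEOREM 4.1.** *Fix integers $w\ge1$ and $a\ge0$. Consider rational instances of* (1) *with linear $f$ and a given feasible point which, for $\delta=\infty$ and $\epsilon_0=1$, have width at most $w$, $\sigma=1$, and $D\le2$. Consider the task of finding, for given $\epsilon,\nu\in(0,1]$, a point satisfying* (2) *with $M=N^a$ and $\rho=N^{-a}$.*

(a) *Under SETH, for no $\alpha\in[0,w)$ can the task be solved in time $\epsilon^{-\alpha}$ times a polynomial in $1/\nu$ and the input length.*

(b) *If the point must also lie in $\mathcal F$, then the task cannot be solved in time polynomial in $1/\nu$ and the input length, even for $w=1$, unless* P = NP.

*Proof.* Take an instance of SUBSET SUM. Let $R$ be the least positive integer with $R^w>S$, so that $R\le2S^{1/w}$. Let $v_1,\dots,v_r\in\{0,\dots,R-1\}^w$ be the base-$R$ digit vectors of the given integers.

A subset has sum $S$ exactly when the sum $\tau$ of its digit vectors satisfies $\sum_{l=1}^w\tau_lR^{l-1}=S$. Such a $\tau$ lies in $\{0,\dots,rR-1\}^w$, and each $\tau_l$ is determined modulo $R$ by the preceding entries. Hence there are at most $r^w$ candidates $\tau$, and they can be listed in polynomial time. For each candidate put $n:=r+1$ and $v_n:=-\tau$. It suffices to decide whether

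$$\sum_{i=1}^n\xi_iv_i=0,\qquad\xi\in\{0,1\}^n,\qquad\xi_n=1\tag{13}$$

has a solution.

Let $N:=2n+w$ and $\theta:=1/(16nN^a)$, and consider

$$
\begin{aligned}
&\text{minimize}&&-z_n\\
&\text{subject to}&&0\le z_i\perp\theta-z_i\ge0,\quad i=1,\dots,n,\\
&&&\frac1{2rR}\sum_{i=1}^nz_iv_i=0.
\end{aligned}\tag{14}
$$

Each of the $w$ equations has a gradient of $\ell_1$-norm at most 1. The origin is feasible and $D\le2$. The matrix $A$ contains the identity, so we may take $\sigma=1$. List the pairs first. If $X$ consists of the first $i$ pairs, then (3) gives

$$\lambda(X)\le i+(n-i+w)-n=w.$$

For the later splits, $I\setminus X$ has fewer than $w$ elements. Thus the width is at most $w$.

Set $\nu:=\theta/4$ and $\epsilon:=\theta/(8rR)$, and let $z$ satisfy (2). Since $z\in\mathcal F_\epsilon$, there is $\xi\in\{0,1\}^n$ with $\|z-\theta\xi\|_\infty\le\epsilon$. The point $\theta\xi$ violates each equation by at most $2\epsilon$, so

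$$\Big\|\sum_i\xi_iv_i\Big\|_\infty\le\frac{4rR\epsilon}{\theta}=\frac12.$$

This integer vector is therefore zero. If $\xi_n=1$, then $\xi$ solves (13).

Conversely, suppose that (13) has a solution $\xi^*$. Then $y:=\theta\xi^*$ is feasible, and $\max\{\nu,\|y-z\|\}\le2\theta\sqrt n\le\rho$. By (2),

$$z_n-\theta\ge-\nu-4M\theta^2n=-\theta/2.$$

Hence $z_n>\epsilon$, which forces $\xi_n=1$. So $z$ decides (13).

Now $1/\nu$ is polynomial in $r$, the input length is polynomial in $r$ and $\log S$, and $1/\epsilon$ is at most $S^{1/w}$ times a polynomial in $r$. An algorithm as in (a) would solve SUBSET SUM in time $S^{\alpha/w}$ times a polynomial in $r$ and $\log S$. This contradicts the theorem of [1] with $\gamma=(1-\alpha/w)/2$. An algorithm as in (b) would solve SUBSET SUM in polynomial time. □

On these instances Theorem 3.1 attains (2) with the stronger constants $M=0$ and $\rho=1$, and with exponent exactly $w$, up to logarithmic factors.

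The lower bound uses the fact that (2) looks at a neighborhood of $z$, since the feasible points of (14) are isolated. One more unit of width moves the same difficulty into the tangent cone at a single point. In (14), delete the last pair and replace $\theta-z_i$ by $(z_n-z_i)/2$ in the others. By (3), the width is at most $w+1$. The feasible set now consists of the origin and the rays through the solutions of (13). So the origin is B-stationary exactly when (13) has no solution.

In particular, testing exact B-stationarity is coNP-hard at width 2. An exact solution of the projection subproblem of [15], or of the linearized subproblems of [13, 14], would perform this test at the origin. Those subproblems thus remain NP-hard on a class for which Theorem 3.1 gives a polynomial bound.
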